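# Convergence of a projected Weiszfeld algorithm on every closed subset of the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained Weber problem asks for a point of a feasible set that minimizes a weighted sum of distances to $m$ non-collinear points, called vertices. The projected Weiszfeld algorithm is known to converge when the feasible set is closed and convex and no iterate is a vertex.

In this work the feasible set is any nonempty closed set, and the algorithm is completed with a step at the vertices. We prove that every cluster point is Bouligand stationary, even if it is a vertex. In the plane we prove that the iterates have finite length, and hence converge, for all positive weights and all feasible starting points. The dimension is sharp: for $n\ge3$, any vertices affinely spanning $\mathbb R^n$ and any weights, there is a compact feasible set on which some sequence of iterates does not converge. For spanning vertices and a fixed closed set, however, convergence holds in every dimension, at a linear rate, for almost all weights.

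**Keywords:** Weber problem - nonconvex constraints - fixed-point iteration - finite length

## 1 Introduction.

Consider distinct, non-collinear vertices $a_1,\dots,a_m\in\mathbb R^n$, weights $w=(w_1,\dots,w_m)\in(0,\infty)^m$, and a nonempty closed set $C\subset\mathbb R^n$. Writing $d_j(x)=\|x-a_j\|$, the constrained Weber problem is

$$\min_{x\in C} f(x),\qquad f(x)=\sum_{j=1}^m w_jd_j(x). \tag{1}$$

The function $f$ is coercive and strictly convex. We say that the vertices *span* if their affine hull is $\mathbb R^n$. This is automatic for $n=2$.

For $C=\mathbb R^n$, Weiszfeld [1] proposed iterating

$$T(x)=\frac{\sum_j w_ja_j/d_j(x)}{\sum_j w_j/d_j(x)},\qquad x\ne a_1,\dots,a_m. \tag{2}$$

Kuhn [2] proved convergence when no iterate is a vertex, and Katz [3] determined the local rates. Vardi and Zhang [4] supplied a step that leaves non-optimal vertices. See [5] for a survey.

Pilotta and Torres [6] composed $T$ with the projection onto a box. Assuming that the iterates avoid the vertices, they proved descent and identified fixed points with KKT points. Torres [7] treated closed convex sets. Nguyen [8] proved convergence of the whole sequence for closed convex sets in Hilbert space, again for iterates that avoid the vertices. His proof uses the fact that the distance to the solution does not increase, which rests on the convexity of $C$.

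Forbidden regions make the feasible set nonconvex, and special algorithms for such planar problems appear in [9, 10]. For multi-source problems, Long and Nam [11] obtain descent on closed sets and criticality of cluster points on convex sets. For smooth objectives, Olikier and Waldspurger [12] show that projected gradient descent on a closed set accumulates at Bouligand stationary points. The standard route from cluster points to finite length is the Kurdyka–Łojasiewicz inequality [13], which can fail for general closed sets. Finite length is also known for planar gradient orbits of convex functions [14]. On the other hand, alternating projections between closed sets can fail to converge even in the plane [15].

Here we assume only that $C$ is closed. For the algorithm of Section 2, which agrees with those of [6, 8] away from the vertices, we prove the following.

- Every cluster point is Bouligand stationary, including the vertices, where $f$ is not differentiable (Theorem 4.1).
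- **For $n=2$, every sequence of iterates has finite length and converges** (Theorem 4.3, the main result).
- For spanning vertices in any dimension, and each fixed $C$, convergence is linear for almost all weights (Theorem 4.4).
- For $n\ge3$, any spanning vertices and any weights, convergence fails for some compact $C$ and some starting point (Theorem 5.2).

For convex $C$ the limit solves (1), so the conclusions of [6] are recovered. For nonconvex $C$ we claim stationarity only; global optimality can fail (Example 5.1).

The planar proof has two parts. First, in a suitable metric, the path of the iterates is a minimum spanning tree of its own points up to a constant factor. Second, the level curves of $f$ provide a short competing tree.

Section 2 introduces the algorithm and Section 3 establishes the auxiliary estimates. The convergence theorems are in Section 4, the examples in Section 5, and the conclusions in Section 6.

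## 2 Some definitions.

Let $P_C(t)$ be the set of points of $C$ nearest to $t$, and let $d=(d_1,\dots,d_m)$. The letter $K$ denotes a positive constant that may change from line to line. We use the classical majorant of $f$ (see [5]) in the following form.

**Definition 2.1** *For $x,y\in\mathbb R^n$ put*

$$D(y,x)=\sum_{j:\,a_j\ne x}\frac{w_j\,(d_j(y)-d_j(x))^2}{2d_j(x)},\qquad g_x(y)=f(y)+D(y,x),\qquad Q(x)=\operatorname*{argmin}_{y\in C}g_x(y).$$

*A* run *is any sequence with $x_0\in C$ and $x_{k+1}\in Q(x_k)$ for all $k$. It is* regular *if none of its terms is a vertex.*

The set $Q(x)$ is nonempty because $g_x$ is continuous and coercive. Ties may be broken arbitrarily.

**Remark 2.2** *If $x$ is not a vertex, then $Q(x)=P_C(T(x))$.*

*Proof.* Expanding the squares gives

$$g_x(y)=\frac{f(x)}2+\sum_j\frac{w_j}{2d_j(x)}\,d_j(y)^2. \tag{3}$$

This is a constant plus a positive multiple of $\|y-T(x)\|^2$. ■

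Hence the vertex-avoiding sequences of [6] are regular runs. At a vertex, the same expansion gives

$$g_{a_i}(y)=f(a_i)+w_i\|y-a_i\|-\langle R_i,y-a_i\rangle+\frac{A_i}2\|y-a_i\|^2,$$

where

$$R_i=\sum_{j\ne i}w_j\frac{a_j-a_i}{\|a_j-a_i\|},\qquad A_i=\sum_{j\ne i}\frac{w_j}{\|a_j-a_i\|}.$$

For $C=\mathbb R^n$, minimizing this function is the step of [4].

**Definition 2.3** *A point $x\in C$ is* fixed *if $x\in Q(x)$. It is* (Bouligand) stationary *if $f(y)\ge f(x)-o(\|y-x\|)$ as $y\to x$ in $C$.*

For a box and a point that is not a vertex, stationarity is the KKT condition.

**Remark 2.4** *Solutions of (1) are fixed, and fixed points are stationary. For convex $C$ the three notions coincide.*

*Proof.* The first claim follows from $g_x\ge f$ and $g_x(x)=f(x)$. If $x$ is fixed, then $f(y)\ge f(x)-D(y,x)\ge f(x)-K\|y-x\|^2$ for $y\in C$. Finally, a stationary point of a convex function on a convex set is a minimizer. ■

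Near a vertex, $D$ is not comparable to the squared Euclidean distance. We therefore measure length differently.

**Definition 2.5** *Let $\rho$ be the pseudometric*

$$\rho(x,y)=\Big(\sum_j\big(\sqrt{d_j(x)}-\sqrt{d_j(y)}\big)^2\Big)^{1/2}.$$

**Remark 2.6** *If $x$ is not a vertex, then $\rho(x,y)^2\le 2D(y,x)/\min_jw_j$. If the vertices span, then on each bounded set*

$$\|x-y\|\le K\|d(x)-d(y)\|\le K'\rho(x,y). \tag{4}$$

*Proof.* The first claim follows from

$$\frac{(d_j(y)-d_j(x))^2}{d_j(x)}=\big(\sqrt{d_j(y)}-\sqrt{d_j(x)}\big)^2\Big(1+\sqrt{d_j(y)/d_j(x)}\Big)^2. \tag{5}$$

For (4), note that

$$[d_j(y)^2-d_j(x)^2]-[d_1(y)^2-d_1(x)^2]=2\langle y-x,a_1-a_j\rangle.$$

The vectors $a_1-a_j$ generate $\mathbb R^n$, and squaring is Lipschitz on bounded sets. ■

The last definition gives the threshold that governs attraction to a vertex.

**Definition 2.7** *For $a_i\in C$ and $R\in\mathbb R^n$, let*

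$$\kappa_i(R)=\limsup_{t\downarrow0}\frac1t\max\{\|y-a_i\|:\ y\in P_C(a_i+tR)\},\qquad \kappa_i^*=\kappa_i(R_i).$$

Since $a_i\in C$, every such $y$ satisfies $\|y-a_i\|\le2t\|R\|$, so $\kappa_i(R)\le2\|R\|$. Observe that $\kappa_i^*$ does not depend on $w_i$.

## 3 Properties.

We begin with descent.

**Proposition 3.1** *Every run satisfies*

$$f(x_{k+1})+D(x_{k+1},x_k)\le f(z)+D(z,x_k)\qquad(z\in C), \tag{6}$$

$$D(x_{k+1},x_k)\le f(x_k)-f(x_{k+1}). \tag{7}$$

*It is bounded, and $f(x_{k+1})<f(x_k)$ unless $d(x_{k+1})=d(x_k)$. After finitely many terms are deleted, it is either regular or constant at a fixed vertex. Moreover, $d(x_{k+1})-d(x_k)\to0$.*

*Proof.* Inequality (6) restates the definition of $Q$, and $z=x_k$ gives (7). Coercivity then gives boundedness.

If $f(x_{k+1})=f(x_k)$, then $D(x_{k+1},x_k)=0$, so $d_j(x_{k+1})=d_j(x_k)$ whenever $a_j\ne x_k$. The equality of the values of $f$ gives the same for the remaining index, if there is one.

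In particular, leaving a vertex lowers $f$ strictly, so the run never returns to that vertex. This proves the alternative. The last claim holds because $\sum_kD(x_{k+1},x_k)<\infty$ and the denominators in $D$ are bounded above. ■

We write $f^*=\lim f(x_k)$. Every cluster point lies in $C$ and has value $f^*$.

Although $P_C$ may be discontinuous, it is almost monotone along nearby rays.

**Lemma 3.2** *Let $\eta,t>0$ and $t'\ge(1+\eta)t$. If $y\in P_C(a+tR)$ and $y'\in P_C(a+t'R')$, then*

$$\|y-a\|\le\|y'-a\|+2(1+1/\eta)\,t\,\|R-R'\|.$$

*Proof.* Take $a=0$. The two nearest-point properties give

$$\frac{\|y\|^2-\|y'\|^2}{t}\le2\langle R,y-y'\rangle,\qquad \frac{\|y'\|^2-\|y\|^2}{t'}\le2\langle R',y'-y\rangle.$$

Adding them,

$$\Big(\frac1t-\frac1{t'}\Big)(\|y\|^2-\|y'\|^2)\le2\|R-R'\|(\|y\|+\|y'\|).$$

We may assume $\|y\|>\|y'\|$. Divide by $\|y\|+\|y'\|$ and use $1/t-1/t'\ge\eta/((1+\eta)t)$. ■

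The next result extends the vertex analysis of [2, 3], where $C=\mathbb R^n$ and $\kappa_i^*=\|R_i\|$.

**Proposition 3.3** *Let $a_i\in C$.*

- *(a) The function $\kappa_i$ is continuous.*
- *(b) If $\kappa_i^*\le w_i$, then $a_i$ is stationary.*
- *(c) If $\kappa_i^*>w_i$, then $a_i$ is not a cluster point of any regular run.*
- *(d) If $\kappa_i^*<w_i$ and $a_i$ is a cluster point of a regular run, then $x_k\to a_i$ and $\limsup d_i(x_{k+1})/d_i(x_k)\le\kappa_i^*/w_i$.*

*Proof.* Translate so that $a_i=0$.

(a) Lemma 3.2 with $t'=(1+\eta)t$, together with $\kappa_i(R')\le2\|R'\|$, yields

$$\kappa_i(R)\le\kappa_i(R')+2\eta\|R'\|+2(1+1/\eta)\|R-R'\|.$$

Take $\eta=\|R-R'\|^{1/2}$, and then exchange $R$ and $R'$.

(b) An isolated point of $C$ is stationary. Otherwise let $\theta=\limsup\langle R_i,y\rangle/\|y\|$ as $y\to0$ in $C\setminus\{0\}$. Convexity of the functions $d_j$ gives $f(y)-f(0)\ge w_i\|y\|-\langle R_i,y\rangle$. It therefore suffices to prove $\theta\le\kappa_i^*$ when $\theta>0$.

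Choose $y_l\to0$ in $C$ realizing $\theta$. Put $t_l=\|y_l\|/\theta$, choose $z_l\in P_C(t_lR_i)$, and let $\zeta_l=\|z_l\|/t_l\le2\|R_i\|$. Then $z_l\to0$, so $\langle R_i,z_l\rangle\le(\theta+o(1))\|z_l\|$. Expanding $\|z_l-t_lR_i\|^2\le\|y_l-t_lR_i\|^2$ and dividing by $t_l^2$ gives

$$\zeta_l^2-2\theta\zeta_l\le-\theta^2+o(1).$$

Hence $\zeta_l\to\theta$, and $\theta\le\kappa_i^*$.

For (c) and (d), put $r_k=\|x_k\|$ and $t_k=r_k/w_i$. Formula (2) reads

$$T(x_k)=t_kR^{(k)},\qquad R^{(k)}=\frac{\sum_{j\ne i}w_ja_j/d_j(x_k)}{1+t_k\sum_{j\ne i}w_j/d_j(x_k)}.$$

In particular, $R^{(k)}=R_i+O(r_k)$ for small $r_k$.

(c) Choose $\eta>0$ with $\kappa_i^*>(1+2\eta)w_i$. Choose $\delta>0$ so that $r_k\le\delta$ implies $2(1+1/\eta)\|R^{(k)}-R_i\|\le\eta w_i$. By Proposition 3.1 there is $k_0$ with $|r_{k+1}-r_k|\le\delta/2$ for $k\ge k_0$. Finally, choose $t>0$ and $y\in P_C(tR_i)$ with

$$\|y\|\ge(1+2\eta)w_it,\qquad b:=(1+\eta)w_it\le\min\{r_{k_0},\delta/2\}.$$

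Suppose that $k\ge k_0$ and $r_k\ge b$. If $r_k>\delta$, then $r_{k+1}\ge\delta/2\ge b$. If $r_k\le\delta$, then Lemma 3.2 applies with $t'=t_k\ge(1+\eta)t$ and gives $r_{k+1}\ge\|y\|-\eta w_it\ge b$. By induction, $r_k\ge b>0$ for all $k\ge k_0$.

(d) Fix $\eta>0$. Apply Lemma 3.2 to $x_{k+1}\in P_C(t_kR^{(k)})$ and a point of $P_C((1+\eta)t_kR_i)$. As $r_k\to0$, this gives

$$r_{k+1}\le\big((1+\eta)\kappa_i^*+o(1)\big)t_k.$$

So for each $q\in(\kappa_i^*/w_i,1)$ there is $\delta>0$ such that $r_k\le\delta$ implies $r_{k+1}\le qr_k$. Since $0$ is a cluster point, some $r_k$ is at most $\delta$, and the claim follows. ■

We now turn to length. For a run, write $s_k=\rho(x_k,x_{k+1})$. Inequality (8) below says that each step is, up to a constant, the shortest link between the past and the future of the run.

**Proposition 3.4** *For each regular run there is $M\ge1$ such that*

$$s_i\le M\rho(x_k,x_l)\qquad(k\le i<l), \tag{8}$$

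$$|f(x_k)-f(x_l)|^{1/2}\le M\big(\rho(x_k,x_l)+s_{k-1}\big)\qquad(1\le k<l). \tag{9}$$

*Proof.* We first show that

$$f(x_{k+1})-f(x_l)+D(x_{k+1},x_k)\le K\rho(x_k,x_l)^2\qquad(k<l). \tag{10}$$

Choose $\mu>0$ smaller than half of every distance between two vertices. Take it also so small that $d_j(x_k)\ge\mu$ for all $k$ whenever $a_j$ is not a cluster point. Choose $\Lambda\ge4$ with $d_j(x_l)\le\Lambda\mu$ for all $j,l$.

If $d_j(x_l)\le\Lambda d_j(x_k)$ for every $j$, then (5) gives $D(x_l,x_k)\le K\rho(x_k,x_l)^2$. In this case (10) follows from (6) with $z=x_l$.

Otherwise $d_j(x_l)>\Lambda d_j(x_k)$ for some $j$. Then $\rho(x_k,x_l)^2\ge d_j(x_k)$ and $d_j(x_k)<\mu$. Hence $a_j$ is a cluster point, so $a_j\in C$ and $f(a_j)=f^*\le f(x_l)$. It is also the vertex nearest to $x_k$. By (6) with $z=a_j$, the left side of (10) is at most

$$D(a_j,x_k)\le\sum_i\frac{w_i\,d_j(x_k)^2}{2d_i(x_k)}\le\frac{d_j(x_k)}2\sum_iw_i.$$

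This proves (10).

For $k\le i<l$, the left side of (10) is at least $D(x_{i+1},x_i)$. This is immediate for $i=k$, and follows from (7) and monotonicity of the values for $i>k$. Remark 2.6 now gives (8). To obtain (9), apply (10) to the pair $(k-1,l)$ and use the triangle inequality. ■

The next lemma is the cut argument familiar from minimum spanning trees.

**Lemma 3.5** *Fix a regular run and a connected graph on the indices $\{k_1,\dots,N\}$, with edge set $E$. Then*

$$\sum_{i=k_1}^{N-1}s_i\le M\sum_{\{k,l\}\in E}\rho(x_k,x_l).$$

*Proof.* Given $\tau>0$, suppose that exactly $p$ of the steps on the left satisfy $s_i>\tau$. Cutting at these steps divides the indices into $p+1$ blocks. By connectedness, at least $p$ edges join different blocks, and each of them satisfies $M\rho(x_k,x_l)>\tau$ by (8). Thus

$$\#\{i:s_i>\tau\}\le\#\{\{k,l\}\in E:M\rho(x_k,x_l)>\tau\}.$$

Integrate over $\tau\in(0,\infty)$. ■

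It remains to find a short graph. In the plane, one coordinate along the level curves, together with the value of $f$, controls $\rho$.

**Lemma 3.6** *Let $n=2$ and $\varepsilon>0$. Let $z$ be any point other than a vertex $a_i$ with $R_i=0$. Then some neighborhood of $z$ is a finite or countable union of sets $U_\alpha$, called cells, carrying functions $\beta_\alpha:U_\alpha\to[0,b_\alpha]$, such that $\sum_\alpha b_\alpha<\infty$ and, for $x,y\in U_\alpha$,*

$$\rho(x,z)\le b_\alpha,\qquad \rho(x,y)\le|\beta_\alpha(x)-\beta_\alpha(y)|+\varepsilon|f(x)-f(y)|^{1/2}. \tag{11}$$

*Proof.* For a function $F$, write $\Delta F=F(y)-F(x)$. Near a point that is not a vertex, $\rho(x,y)\le K\|x-y\|$. When there are finitely many bounded cells, it suffices to find bounded functions satisfying the second inequality in (11).

*Case 1: $z$ is not a vertex and $\nabla f(z)\ne0$.* Choose a linear function $\ell$ such that $(\ell,f)$ are local coordinates. Then $\rho(x,y)\le K|\Delta\ell|+K|\Delta f|$ near $z$. On a small enough neighborhood, $K|\Delta f|\le\varepsilon|\Delta f|^{1/2}$. One cell suffices.

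*Case 2: $z$ is not a vertex and $\nabla f(z)=0$.* With $\nu_j=(z-a_j)/d_j(z)$, the Hessian at $z$ is $\sum_jw_j(I-\nu_j\nu_j^{\mathsf T})/d_j(z)$. It is positive definite because the vertices are not collinear. By the Morse lemma there are smooth coordinates $\xi$, with $\|\xi\|\le\tau_0$, in which $f=f(z)+\|\xi\|^2$. In these coordinates $\rho(x,y)\le K_0\|\Delta\xi\|$.

Put $\eta=(\varepsilon/K_0)^2$ and $\tau_\alpha=\tau_0(1+\eta)^{-\alpha}$ for $\alpha=0,1,\dots$. Besides the cell $\{z\}$, take

$$U_\alpha=\{\tau_{\alpha+1}<\|\xi\|\le\tau_\alpha\},\qquad \beta_\alpha=K_0\tau_\alpha\arg\xi,\qquad b_\alpha=2\pi K_0\tau_\alpha,$$

where $\arg\xi\in[0,2\pi)$. On $U_\alpha$ we have $\|\Delta\xi\|\le\tau_\alpha|\Delta\arg\xi|+\big|\Delta\|\xi\|\big|$ and

$$\big|\Delta\|\xi\|\big|^2=|\Delta f|\,\frac{\big|\Delta\|\xi\|\big|}{\|\xi(x)\|+\|\xi(y)\|}\le\eta|\Delta f|.$$

This gives (11), and the $b_\alpha$ are summable.

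*Case 3: $z=a_i$ and $R_i\ne0$.* Put $r=d_i$, $\sigma=\sqrt r$ and $u=\sum_{j\ne i}w_j(d_j-d_j(z))$. Then

$$\Delta u=\Delta f-w_i\Delta r. \tag{12}$$

The function $u$ is smooth near $z$, with $\nabla u(z)=-R_i\ne0$. Complete it to smooth coordinates $(u,\ell)$ centered at $z$.

The smooth function $r^2$ has a nondegenerate minimum at $z$. Solve $\partial_\ell(r^2)=0$ for $\ell=\ell_0(u)$. Taylor's formula gives $r^2=\varphi(u)+(\ell-\ell_0(u))^2e(u,\ell)$, with $\varphi,e$ smooth and $e>0$. Setting $v=(\ell-\ell_0(u))\sqrt e$, we obtain smooth coordinates $(u,v)$ with

$$v^2=r^2-\varphi(u),\qquad\varphi(0)=\varphi'(0)=0.$$

Work in the ball of small radius $\tau$ about $z$; the constants below do not depend on $\tau$. Let $c(x)=2r(x)+w_i\varphi'(u(x))$. Taylor's formula and (12) give

$$\Delta(v^2)=c(x)\Delta r-\varphi'(u(x))\Delta f+O\big((\Delta r)^2+(\Delta f)^2\big).$$

In this ball, $|\varphi'(u)|\le K\tau$, $|\Delta f|\le K\tau$ and $(\Delta r)^2\le4\tau(\Delta\sigma)^2$. Therefore

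$$|\Delta(v^2)-c(x)\Delta r|\le\lambda^2\big((\Delta\sigma)^2+|\Delta f|\big),\qquad\lambda=K\sqrt\tau. \tag{13}$$

We take $\tau$ so small that $\lambda\le1/2$.

Divide the ball into four cells according to the signs of $v$ and $c$, counting zero as positive. On a cell, let $\chi=\pm1$ be the sign of $c$, and put $\beta=\sigma+\chi|v|$. Since $v$ has constant sign, $|\Delta v|=\big|\Delta|v|\big|$ and $(\Delta v)^2\le|\Delta(v^2)|$.

If $\Delta\sigma\cdot\chi\Delta|v|\ge0$, then $|\Delta\sigma|+|\Delta v|=|\Delta\beta|$. Otherwise $\Delta(v^2)\cdot c(x)\Delta r\le0$, and (13) yields

$$|\Delta v|\le\lambda\big(|\Delta\sigma|+|\Delta f|^{1/2}\big).$$

Together with $|\Delta\sigma|\le|\Delta\beta|+|\Delta v|$, this gives $|\Delta v|\le|\Delta\beta|+2\lambda|\Delta f|^{1/2}$. In both cases,

$$|\Delta\sigma|+|\Delta v|\le3|\Delta\beta|+4\lambda|\Delta f|^{1/2}.$$

Finally, the functions $\sqrt{d_j}$ with $j\ne i$ are smooth in $(u,v)$. Using (12), we get

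$$\rho(x,y)\le K\big(|\Delta\sigma|+|\Delta v|+|\Delta f|\big)\le K'|\Delta\beta|+K'\sqrt\tau\,|\Delta f|^{1/2}.$$

Choose $\tau$ with $K'\sqrt\tau\le\varepsilon$, and use the function $K'\beta$ on each cell. ■

## 4 Main results.

The first theorem holds in every dimension and for all weights.

**Theorem 4.1** *Every cluster point of every run is stationary. A cluster point that is not a vertex is fixed.*

*Proof.* By Proposition 3.1 and Remark 2.4 we may assume that the run is regular. Let $\bar x$ be a cluster point.

If $\bar x=a_i$, then $\kappa_i^*\le w_i$ by Proposition 3.3(c), and Proposition 3.3(b) applies.

Otherwise, let $z\in C$. By (6), $f^*\le f(z)+D(z,x_k)$. Passing to the limit along a subsequence gives $g_{\bar x}(\bar x)=f^*\le g_{\bar x}(z)$. So $\bar x$ is fixed, and hence stationary. ■

The convex case follows at once. For regular runs, the convergence statement is due to [8].

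**Corollary 4.2** *If $C$ is convex, every run converges to the solution of (1).*

*Proof.* The run is bounded. By Theorem 4.1 and Remark 2.4, each cluster point is the unique solution. ■

In the plane, convergence needs no convexity.

**Theorem 4.3** *Let $n=2$. For every nonempty closed set $C$, all non-collinear vertices and all positive weights, every run satisfies*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty$$

*and converges to a stationary point of (1).*

*Proof.* We may assume that the run is regular. If a vertex $a_i$ with $R_i=0$ is a cluster point, then $\kappa_i^*=0$. Proposition 3.3(d) then gives geometric convergence, and hence finite length. Assume that no such vertex is a cluster point.

Take $M$ from Proposition 3.4 and put $\varepsilon=1/(8M^2)$. The set of cluster points is compact, so it is covered by the interiors of finitely many neighborhoods from Lemma 3.6, with centers $z_1,\dots,z_p$. There is $k_1\ge1$ such that their union contains $x_k$ for all $k\ge k_1$. Let $B<\infty$ be the sum of the numbers $b_\alpha$ over all their cells, and let $H$ be the $\rho$-diameter of the run.

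Fix $N>k_1$ and put $S=\sum_{k=k_1}^{N-1}s_k$. Assign each index $k\in\{k_1,\dots,N\}$ to one cell containing $x_k$. We build a connected graph on these indices, giving the edge $\{k,l\}$ the length $\rho(x_k,x_l)$.

*Edges inside cells.* Order the indices assigned to $U_\alpha$ by the value of $\beta_\alpha(x_k)$, and join consecutive ones. For such an edge, with $k<l$, inequalities (11) and (9) give

$$\rho(x_k,x_l)\le|\beta_\alpha(x_k)-\beta_\alpha(x_l)|+\varepsilon M\big(\rho(x_k,x_l)+s_{k-1}\big).$$

Since $\varepsilon M\le1/2$,

$$\rho(x_k,x_l)\le2|\beta_\alpha(x_k)-\beta_\alpha(x_l)|+2\varepsilon Ms_{k-1}.$$

The differences of $\beta_\alpha$ telescope, and each index belongs to at most two of these edges. Their total length is therefore at most $2B+4\varepsilon M(S+s_{k_1-1})$.

*Edges between cells.* Choose one index from each occupied cell. List these indices so that cells with the same center are consecutive, and join neighbors in the list. An edge between cells $U_\alpha,U_{\alpha'}$ with the same center has length at most $b_\alpha+b_{\alpha'}$. There are fewer than $p$ other edges. The total length is at most $2B+pH$.

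The resulting graph is connected, so Lemma 3.5 gives

$$S\le M(4B+pH)+4\varepsilon M^2(S+s_{k_1-1}).$$

As $4\varepsilon M^2=1/2$, we obtain

$$S\le2M(4B+pH)+s_{k_1-1}.$$

This bound does not depend on $N$, so $\sum_ks_k<\infty$. By (4) the Euclidean length is finite, and the run converges. The limit is stationary by Theorem 4.1. ■

In higher dimensions we obtain convergence after discarding a null set of weights. The proof uses Minty's parametrization [16], which is applied to generic nondegeneracy in [17], and the error-bound argument of Luo and Tseng [18]. Generic results for semialgebraic problems can be found in [19].

**Theorem 4.4** *Fix spanning vertices and a nonempty closed set $C\subset\mathbb R^n$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^m$ with the following property. For positive weights $w\notin\mathcal N$, every run converges to a stationary point $x^*$, and $\|x_k-x^*\|\le Kq^k$ for some $K>0$ and $q\in(0,1)$ depending on the run.*

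*Proof.* Products, quotients and roots of vectors are taken componentwise.

*The exceptional set.* Let $\mathcal G$ consist of the pairs $(v,d(x)^2/2)$ such that $v\in(0,\infty)^m$ and $x$ minimizes $\sum_jv_jd_j^2$ on $C$. For $(v,y),(v',y')\in\mathcal G$, adding the two minimality inequalities gives $\langle v-v',y-y'\rangle\le0$. Hence

$$\|v-v'\|^2+\|y-y'\|^2\le\|(v-y)-(v'-y')\|^2. \tag{14}$$

Thus $(v,y)$ is a Lipschitz function of $z=v-y$. Extend it componentwise to a Lipschitz map $(V,Y)$ on $\mathbb R^m$. On the open set where all components of $Y$ are positive, define

$$\Phi(z)=V(z)\sqrt{2Y(z)}.$$

This map is locally Lipschitz and does not depend on $w$.

We use the following consequence of Rademacher's theorem and the area formula [20, 3.1.6 and 3.2.3]. For a locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$, the points where the derivative is missing or singular have null image.

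Let $\mathcal N$ be the union of this image for $\Phi$ and the sets $\{w:w_i=\kappa_i^*\}$ for $a_i\in C$. By Proposition 3.3(a), each of the latter sets is the graph of a continuous function of the other weights. So $\mathcal N$ is null. If $w\notin\mathcal N$ and $\Phi(z^*)=w$, then $\Phi$ has an invertible derivative at $z^*$, and therefore

$$\|z-z^*\|\le K\|\Phi(z)-w\|\qquad\text{for }z\text{ near }z^*. \tag{15}$$

In particular, $\Phi^{-1}(w)$ is discrete.

*Convergence.* Let $w\notin\mathcal N$. We may assume that the run is regular. If a vertex is a cluster point, Proposition 3.3(b)–(d) proves the theorem. Otherwise $p_k=d(x_k)$ stays in a compact subset of $(0,\infty)^m$. Since $p_{k+1}-p_k\to0$, the set $\Pi$ of its cluster points is connected.

Each $p\in\Pi$ equals $d(\bar x)$ for a cluster point $\bar x$, which is fixed by Theorem 4.1. By (3), $(w/p,p^2/2)\in\mathcal G$, and so $\Phi(w/p-p^2/2)=w$. The map $p\mapsto w/p-p^2/2$ is continuous and injective, and it sends $\Pi$ into a discrete set. Hence $\Pi$ is a single point $p^*$. By (4), $x_k$ converges to a point $x^*$, which is stationary.

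*The rate.* By (3), $(w/p_k,p_{k+1}^2/2)\in\mathcal G$. The points $z_k=w/p_k-p_{k+1}^2/2$ tend to $z^*=w/p^*-(p^*)^2/2$, and $\Phi(z_k)=wp_{k+1}/p_k$. For large $k$, (14) and (15) give

$$\|w/p_k-w/p^*\|\le\|z_k-z^*\|\le K\|p_{k+1}-p_k\|.$$

Put $h_k=f(x_k)-f^*$. This estimate with (7), and then (6) with $z=x^*$, yield

$$\|p_k-p^*\|^2\le K_1(h_k-h_{k+1}),\qquad h_{k+1}\le D(x^*,x_k)\le K_2\|p_k-p^*\|^2.$$

Consequently $h_{k+1}\le\frac{K_1K_2}{1+K_1K_2}h_k$ and $\|p_k-p^*\|^2\le K_1h_k$ for large $k$. Inequality (4) completes the proof. ■

## 5 Examples.

Two exact constructions show the limits of the preceding results. The first shows that the threshold $\kappa_i^*$ differs from the optimality condition, and that a limit need not solve (1).

**Example 5.1** Suppose that $a_i=0$ and $R_i\ne0$. Fix $\lambda\in(0,1)$, put $e=R_i/\|R_i\|$, and let

$$C=\{0\}\cup\{\lambda^le:\ l=0,1,\dots\}.$$

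The ratio in Definition 2.7 is largest when $tR_i$ is the midpoint of two consecutive points of $C$. Hence $\kappa_i^*=2\|R_i\|/(1+\lambda)$.

Choose $w_i$ with $\|R_i\|<w_i<\kappa_i^*$. Then $0$ is feasible and is the unique minimizer of $f$ on $\mathbb R^n$. Nevertheless, by Proposition 3.3(c), no regular run accumulates there. Indeed, for $x=\lambda^le$,

$$T(x)=\frac{\|R_i\|}{w_i}\,x+O(\lambda^{2l}),\qquad\frac{1+\lambda}2<\frac{\|R_i\|}{w_i}<1,$$

so $Q(x)=\{x\}$ for all large $l$.

The second construction shows that Theorem 4.3 does not extend beyond the plane. It follows the idea of the spiral counterexamples for other methods in [15, 21].

**Theorem 5.2** *Let $n\ge3$. For any spanning vertices and any positive weights, there are a compact set $C$ containing no vertex and a run whose cluster points form a simple closed curve. Every projection along this run is unique.*

*Proof.* Choose a point $z$ that is not a vertex and has $\nabla f(z)\ne0$. Take smooth coordinates $\xi$ centered at $z$, on a ball $\|\xi\|\le3\varepsilon$ free of vertices, in which $f=f(z)+\xi_n$. We identify points with their coordinates.

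On this ball $D$ is smooth, and by (4) it satisfies $D(y,x)\ge c\|y-x\|^2$ for some $c>0$. Since $D(x,x)=0$,

$$D(y,x)=G_x(y-x)+O(\|y-x\|^3),$$

where the quadratic forms $G_x$ depend smoothly on $x$ and are uniformly positive definite. For $\theta\ge1$ define

$$\gamma(\theta)=\varepsilon\Big(1+\frac1\theta\Big)(\cos\theta,\sin\theta,0,\dots,0),\qquad b(\theta)=G_{\gamma(\theta)}(\gamma'(\theta)),\qquad h(\theta)=2\int_\theta^\infty b(t)e^{-t}\,dt.$$

The function $b$ is Lipschitz and lies between two positive constants. With $e_n$ the last coordinate vector and $k_0$ large, let

$$x_k=\gamma(\log k)+h(\log k)e_n\qquad(k\ge k_0).$$

Since $n\ge3$, we have $f(x_k)=f(z)+h(\log k)$, and $h(\log k)=O(1/k)$. The cluster points of this sequence form the coordinate circle $\Gamma=\{\varepsilon(\cos\theta,\sin\theta,0,\dots,0):\theta\in\mathbb R\}$. Put $C=\Gamma\cup\{x_k:k\ge k_0\}$, a compact set.

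We show that, for large $k$, the function

$$E_k(y)=f(y)-f(x_k)+D(y,x_k)$$

has $x_{k+1}$ as its only minimizer on $C$. For each fixed integer $i\ge1$,

$$x_{k+i}-x_k=\frac ik\gamma'(\log k)+O(k^{-2}),\qquad f(x_k)-f(x_{k+i})=\frac{2i\,b(\log k)}{k^2}+O(k^{-3}).$$

Therefore

$$k^2E_k(x_{k+i})=b(\log k)(i^2-2i)+O(1/k). \tag{16}$$

In particular, $E_k(x_{k+1})<0$ for large $k$. The other points of $C$ fall into three groups.

- If $y=x_l$ with $l\le k$, then $f(y)\ge f(x_k)$, so $E_k(y)\ge0$.

- Let $y=x_{k+i}$ with $i\ge2$ and $u=\log(1+i/k)\le1$. The angular separation gives $\|y-x_k\|\ge\varepsilon\sin u\ge\varepsilon u/2$, while $f(x_k)-f(y)\le Ku/k$. Hence
$$E_k(y)\ge c\varepsilon^2u^2/4-Ku/k.$$
Since $u\ge i/(k+i)\ge i/(3k)$, this is positive once $i$ exceeds a constant $I$ independent of $k$. For $2\le i\le I$, (16) gives $E_k(y)>E_k(x_{k+1})$ when $k$ is large.

- Let $y\in\Gamma$, or $y=x_l$ with $\log(l/k)>1$. The polar radii of $x_k$ and $y$ in the first two coordinates differ by at least $\varepsilon/(2\log^2k)$. Hence
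$$E_k(y)\ge\frac{c\varepsilon^2}{4\log^4k}-\frac Kk>0$$
for large $k$.

None of the constants depends on $k_0$. For $k_0$ large enough, we conclude that $Q(x_k)=\{x_{k+1}\}$ for all $k\ge k_0$. ■

## 6 Conclusions.

Once the projected Weiszfeld algorithm is completed at the vertices, descent and stationarity of cluster points hold on every nonempty closed set and from every feasible starting point. In the plane the iterates always have finite length, with no convexity, smoothness or semialgebraicity assumption on the feasible set.

For spanning vertices in dimension three or more, convergence can fail for any prescribed weights on a suitable compact set. For each fixed closed set, it nevertheless holds at a linear rate for almost all weights. When the feasible set is convex, the limit is the solution of the Weber problem.
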